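# Privacy Requires Memory: Tight Sample–Space Tradeoffs for Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory it takes to estimate the mean of a $d$-dimensional spherical Gaussian under $(\varepsilon,\delta)$-differential privacy. Let $L=\min\{d,\log(1/\delta)\}$. For constant accuracy and constant $\varepsilon$, the sample complexity with $S\ge d\cdot\mathrm{polylog}(d)$ bits of memory and polylogarithmically many passes is
$$\tilde\Theta\Big(d+\big(d^4L/S\big)^{1/3}\Big).$$
The optimal sample size therefore costs $\tilde\Theta(dL)$ bits, against $\tilde O(d)$ without privacy. Under pure privacy this is the size of the whole dataset. With near-linear memory, pure privacy takes $\tilde\Theta(d^{4/3})$ samples, which we achieve in polynomial time.

The lower bound uses no hardness assumption and holds at success probability $2/3$. It follows from a meta-theorem showing that small-space algorithms cannot be robust with very high probability, combined with the robustness that privacy induces. The same meta-theorem gives a quadratic-type memory bound for private sparse mean estimation and an exponential memory gap for private Gaussian mean testing.

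## 1 Introduction

The mean of a Gaussian can be estimated optimally by keeping a running sum. The standard way to make this estimator *differentially private* (DP) [DMNS06] is just as light: clip the samples, add them, and add noise. In $d$ dimensions and at constant accuracy, this takes about $d\sqrt{\log(1/\delta)}$ samples under $(\varepsilon,\delta)$-DP and $d^{3/2}$ samples under pure DP [KLSU19].

Neither bound is optimal, since $\tilde O(d)$ samples suffice even under pure DP [BKSW19] and even in polynomial time [HKM22, HKMN23]. The optimal estimators, however, hold all their data in memory and search it for small groups of samples that pull in a common direction, as robust estimators do.

Georgiev and Hopkins [GH22] explained this resemblance: a private algorithm that succeeds with very high probability also tolerates adversarial corruptions. They asked whether privacy creates computational barriers in statistics, and transferred barriers from robust statistics to give evidence that it does. Those barriers rest on hardness assumptions and require a very small failure probability.

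Memory is a resource for which unconditional lower bounds are possible. But robust mean estimation *can* be done in near-linear memory [DKPP22], so there is no ready-made barrier to transfer. This leads to a finer question.

> *Question 1: How often must a small-space algorithm be fooled by corrupted data?*

Privacy constrains even very unlikely events. An exponentially small chance of being fooled might therefore rule out an algorithm whose accuracy guarantee is modest.

> *Question 2: Does privacy create computational barriers in basic statistics unconditionally, and at constant success probability?*

Finally, there is a wide range between storing one vector and storing the dataset.

> *Question 3: How many samples does private mean estimation require with $S$ bits of memory?*

### 1.1 Our Contributions

We give (a) a meta-theorem limiting the robustness of small-space algorithms, (b) matching upper and lower bounds for private Gaussian mean estimation, and (c) memory lower bounds for private sparse mean estimation and mean testing.

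An estimator is *$\alpha$-accurate* if, for every $\mu\in\mathbb R^d$ with $\|\mu\|\le1$, given i.i.d. samples from $\mathcal N(\mu,I)$, it outputs $\hat\mu$ with $\|\hat\mu-\mu\|\le\alpha$ with probability at least $2/3$. Throughout, $0\le\delta\le\varepsilon/e$ and
$$L=\min\{d,\log(\varepsilon/\delta)\},$$
so $L=d$ for pure DP. Tildes hide polylogarithmic factors in $d$, $1/\alpha$ and $1/\varepsilon$.

**Table 1: Gaussian mean estimation** for constant $\alpha$ and $\varepsilon$, omitting logarithmic factors in space and samples.

| Method | Privacy | Passes | Space | Samples |
|---|---|---|---|---|
| Empirical mean | none | 1 | $d$ | $d$ |
| Gaussian noise | $(\varepsilon,\delta)$ | 1 | $d$ | $d\sqrt{\log(1/\delta)}$ |
| Laplace noise | pure | 1 | $d$ | $d^{3/2}$ |
| [BKSW19, HKM22] | pure | 1 | $\ge d^2$ | $d$ |
| Theorem 1.2 | $(\varepsilon,\delta)$ or pure | $O(\log d)$ | $S$ | $d+(d^4L/S)^{1/3}$ |
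| Lower bound, Theorem 1.1 | $(\varepsilon,\delta)$ or pure | $P$ | $S$ | $d+(d^4L/(PS))^{1/3}$ |

**Fragility of Small-Space Algorithms.** Theorem 3.1 constructs one adversary that works against every multi-pass streaming algorithm. It corrupts a sample from $\mathcal N(\mu+\nu,I)$ so that, with a probability that we bound below in terms of the space used, the algorithm behaves as if the mean were $\mu$. A private algorithm must then do the same, slightly less often, on the *uncorrupted* sample. That sample carries too little information about $\mu$ for this to be possible.

**Gaussian Mean Estimation.** Our main result is the following pair of theorems.

**Theorem 1.1 (Lower bound).** *There is a constant $c>0$ such that the following holds. Let $0<\alpha\le1/20$ and $\alpha^2\le\varepsilon\le1$. Suppose an $\alpha$-accurate $(\varepsilon,\delta)$-DP algorithm uses $n\ge\frac d{\alpha^2}+\frac d{\alpha\varepsilon}$ samples, $P$ passes and space $S$, where $PS\ge d$. Then*
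$$n\ \ge\ c\left(\frac{d^4L}{PS\,\alpha^4\varepsilon^2}\right)^{1/3}.$$

The assumptions on $n$ and $PS$ can always be met by granting the algorithm extra samples or space.

**Theorem 1.2 (Upper bound).** *For all $\alpha,\varepsilon\in(0,1]$ and $S\ge d$, there is an $\alpha$-accurate $(\varepsilon,\delta)$-DP algorithm with $O(\log(2d/\alpha))$ passes, space $\tilde O(S)$, and sample size*
$$\tilde O\left(\frac1\varepsilon\left(\frac d{\alpha^2}+\Big(\frac{d^4L}{S\alpha^4}\Big)^{1/3}\right)\right).$$
*When $L=d$, it satisfies pure $\varepsilon$-DP and runs in polynomial time.*

Together with the classical bound $n=\Omega(d/\alpha^2)$, the theorems match up to logarithmic factors in $d$, $\alpha$, $\delta$ and $S$ simultaneously, whenever $1/\varepsilon$ and $P$ are polylogarithmic. For constant $\alpha$ and $\varepsilon$, the two ends of the tradeoff are as follows.

*Optimal sample size:* Using $\tilde O(d)$ samples takes $\tilde\Theta(dL)$ bits, or one stored vector for each bit of $\log(1/\delta)$. A pure-DP method that keeps only a few vectors, such as noisy gradient descent, needs $\tilde\Omega(d)$ passes.

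*Near-linear space:* The sample complexity is $\tilde\Theta(dL^{1/3})$. Adding noise to a clipped sum, which takes about $dL^{1/2}$ samples, is thus suboptimal even within its own memory budget.

**Further Gaps in Private Statistics.** Georgiev and Hopkins ask for an efficient pure-DP estimator of a $k$-sparse mean whose sample size scales as $k\log(1/\beta)$, where $\beta$ is the failure probability. Their fast algorithm and the peeling algorithm of [CWZ21] keep a few numbers per coordinate. No algorithm of that kind can reach this goal.

**Theorem 1.3 (Sparse means).** *Let $0<\alpha\le1/20$, $\alpha^2\le\varepsilon\le1$ and $k\le d$. Suppose an $\varepsilon$-DP algorithm is $\alpha$-accurate for $k$-sparse means and uses $n\ge\frac k{\alpha^2}+\frac k{\alpha\varepsilon}$ samples, $P$ passes and space $S$, where $PS\ge d$. Then*
$$n=\Omega\left(\Big(\frac{dk^4}{PS\,\alpha^4\varepsilon^2}\Big)^{1/3}\right).$$

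For constant $\alpha$ and $\varepsilon$, having $PS=\tilde O(d)$ forces $\tilde\Omega(k^{4/3})$ samples. Conversely, using $\tilde O(k)$ samples forces $PS=\tilde\Omega(dk)$.

For testing with small $\varepsilon$, the gap is exponential.

**Theorem 1.4 (Mean testing).** *Let $d$ be large, $\alpha=1/d$ and $\varepsilon=1/d^2$. Consider distinguishing $\mu=0$ from $\|\mu\|\ge\alpha$ with probability $2/3$.*

1. *Without privacy, $O(d^3)$ samples, one pass and $O(\log d)$ bits suffice.*
2. *With $\varepsilon$-DP and unlimited space, $O(d^3)$ samples suffice.*
3. *Every $(\varepsilon,10^{-6}\varepsilon)$-DP tester using $Kd^3$ samples, with $K\ge1$, has $PS=\Omega(d/K^3)$.*

We leave open whether one pass suffices in Theorem 1.2, whether polynomial time is possible for every $\delta$, the exact dependence on small $\varepsilon$, and whether Theorem 1.3 is tight throughout its range.

### 1.2 Related Work

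*Privacy and robustness.* Our starting point is the privacy-to-robustness principle of [GH22]. Converses appear in [HKMN23, AUZ23]. The principle has since been used for conditional lower bounds on running time, for example in [CDMM26]. Improved polynomial-time algorithms for sparse means appear in [CSS26]. These works do not restrict memory.

*The memory cost of privacy.* Dinur, Stemmer, Woodruff and Zhou [DSWZ23] separate private from non-private space for a specially designed problem, under cryptographic assumptions. Epasto, Lyu and Manurangsi [ELM26] give unconditional exponential separations for user-level privacy under continual release, on worst-case streams. In our setting the data are i.i.d. Gaussian, each person contributes one sample, and one answer is released.

*Estimation with limited memory.* Non-private Gaussian mean estimation at the optimal sample size takes order $d\log d$ bits [WWD26]. Robust mean estimation is possible with near-linear space and polylogarithmically many passes, at inverse-polynomial failure probability [DKPP22]. One-pass lower bounds for robust mean testing appear in [Mem27]. Standard communication arguments [BGM+16, DS18] show that an algorithm cannot detect a planted signal. We need a bound that remains useful when the signal is almost always detected. We obtain it from reverse hypercontractivity, which Liu, van Handel and Verdú [LvHV20] developed as a tool for converses in information theory. Our corruptions resemble the imbalanced Gaussian mixtures of [BB20].

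*Lower bounds for private mechanisms.* The last step in Theorem 1.1 is a correlation attack in the style of [DSS+15, KLSU19], combined with group privacy as in [SU15]. The last step in Theorem 1.3 is a form of packing [HT10].

*Algorithmic ingredients.* Subsampling combined with deliberate aborts comes from the private parity learner of [KLN+11]. Our rejection rule is a relative of inverse sensitivity [AD20], and we evaluate it by an iteration similar to iterative thresholding [BD09]. Bilinear Gaussian sketches were used to test positive semidefiniteness in [NSW22]. Mixing with the uniform distribution is a standard way to remove a tiny $\delta$; see [LWMW25].

## 2 Preliminaries

**Differential Privacy.** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in B]\le e^\varepsilon\Pr[M(X')\in B]+\delta$ for all events $B$ and all datasets $X,X'$ differing in one sample. Pure DP means $\delta=0$. An *$\eta$-corruption* of a dataset replaces at most an $\eta$ fraction of its samples. Iterating the definition gives the inequality behind [GH22, Theorem 3.1].

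**Lemma 2.1 (Group privacy).** *If $M$ is $(\varepsilon,\delta)$-DP and $X,Y$ differ in at most $t$ samples, then $\Pr[M(X)\in B]\le e^{\varepsilon t}\big(\Pr[M(Y)\in B]+t\delta\big)$.*

**Streaming Algorithms.** A $P$-pass, space-$S$ algorithm reads its samples in order $P$ times and keeps $S\ge1$ bits between samples. Each update is an arbitrary measurable function of the time, the state, the current sample and a read-only random tape $\omega$. The output is a function of the final state and $\omega$. Only the output must be private.

The tape is not charged to the space. This strengthens the lower bounds, and Remark 6.6 removes it from the upper bound. Running time counts arithmetic operations, with real-valued random variables available on the tape.

**Gaussian Inequalities.** Write $\gamma$ for the standard Gaussian measure, and let $U_\rho f(v)=\mathbb E_{g\sim\gamma}f(\rho v+\sqrt{1-\rho^2}\,g)$.

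**Lemma 2.2.** *If $f$ is a probability density with respect to $\gamma$ and $0\le\rho\le1/\sqrt2$, then $\mathbb E_\gamma\log U_\rho f\ge-\mathrm{KL}(f\gamma\,\|\,\gamma)$.*

*Proof.* Borell's inequality [Bor82] states that $\|U_\rho f\|_b\ge\|f\|_a$ for $f\ge0$, $b\le a<1$ and $\rho^2\le\frac{1-a}{1-b}$. Taking $b=0$ and $a=1/2$ gives $\mathbb E_\gamma\log U_\rho f\ge2\log\mathbb E_{f\gamma}f^{-1/2}$. Now apply Jensen's inequality. ∎

The next lemma is the entropy form of the geometric Brascamp–Lieb inequality.

**Lemma 2.3 ([Bar98, CC09]).** *Let $\mathcal V$ be a random subspace taking finitely many values, whose orthogonal projection satisfies $\mathbb E\,\mathrm{Proj}_{\mathcal V}\preceq\kappa I$. For every distribution $\xi$, its projection $\xi_{\mathcal V}$ satisfies $\mathbb E\,\mathrm{KL}(\xi_{\mathcal V}\|\gamma_{\mathcal V})\le\kappa\,\mathrm{KL}(\xi\|\gamma)$.*

It is usually stated for $\mathbb E\,\mathrm{Proj}_{\mathcal V}=\kappa I$. The form above follows by adding rank-one projections, whose contributions are nonnegative.

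We also use the following standard estimates (see, e.g., [Ver18]).

- $\Pr[\chi^2_r\le r/2]\le e^{-r/16}$ and $\Pr[\chi_r^2\ge2r]\le e^{-r/8}$.
- An $a\times b$ standard Gaussian matrix $G$ has $\|G\|\le\sqrt a+\sqrt b+x$ except with probability $e^{-x^2/2}$. For $r\ge b$, it has $\|G^\top G-aI\|=O(\sqrt{ar}+r)$ except with probability $2e^{-r}$.
- A uniform unit vector in $\mathbb R^d$ has first coordinate at least $x\ge0$ with probability at most $e^{-dx^2/2}$.

## 3 A Fragility Meta-Theorem for Small-Space Algorithms

Fix $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. To draw $\nu\sim\pi_{k,\tau}$, form a set $J$ by choosing one uniform coordinate from each group, draw a standard Gaussian $V\in\mathbb R^J$, and set $\nu=\tau V$. In particular, $\pi_{d,\tau}=\mathcal N(0,\tau^2I)$.

**Theorem 3.1 (Fragility Meta-Theorem).** *Let $0<5\tau\le\eta\le1$ and $n\ge\eta/\tau^2$. Let $\mu$ be any random vector, and let $\nu\sim\pi_{k,\tau}$ be independent of it. Given these, let $X^0\sim\mathcal N(\mu,I)^{n}$ and $Y\sim\mathcal N(\mu+\nu,I)^{n}$. There is a randomized $\eta$-corruption $X$ of $Y$ with the following property. For every $P$-pass, space-$S$ algorithm $M$ and every set $E$ with $\Pr[(\mu,\nu,M(X^0))\in E]\ge1/4$,*
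$$\Pr[(\mu,\nu,M(X))\in E]\ \ge\ 2^{-8}\exp\left(-\eta nk\tau^2-10^4\,\frac{k\tau^4nPS}{d\eta^2}\right).$$

*Proof.* We cut the stream into blocks and plant the same direction in each block.

*Step 1: Blocks.* Put $h=\lceil2/\eta\rceil\le3/\eta$, $s=\lfloor1/(2\tau^2h^2)\rfloor$, $m=hs$ and $p=\lceil n/m\rceil$. Since $\eta\ge5\tau$, we have $s\ge1$. Consequently,
$$\frac\eta{12\tau^2}\le m\le\frac\eta{4\tau^2}\le n,\qquad p\le\frac{2n}m,\qquad ps\le\eta n.\tag{1}$$
Extend the stream to $pm$ samples, with $M$ ignoring the extra ones. Write block $b$ as the $m\times d$ matrix $\mathbf 1\mu^\top+G_b$.

Choose independent uniform $s$-subsets $T_b\subseteq[m]$, and let
$$u_b=\frac{(s/m)\mathbf 1-\mathbf 1_{T_b}}{\sqrt{s(1-s/m)}}.$$
This is a unit vector orthogonal to $\mathbf 1$. Its entries outside $T_b$ all equal $a=\sqrt{s/(m(m-s))}$. Set $\rho=\tau/a$, so that $\rho^2\le\tau^2h^2s\le1/2$. Let $W=(\mu,J,V,T_1,\dots,T_p)$ and $Z_b=(G_b^\top u_b)_J$.

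*Step 2: Two distributions.* Under $\mathbb P_0$, the $G_b$ are independent standard Gaussian matrices, independent of $W$. The data then have the law of $X^0$.

The distribution $\mathbb Q$ is the same, except that given $W$, each $Z_b$ has law $\mathcal N(\rho V,(1-\rho^2)I)$. Thus $d\mathbb Q/d\mathbb P_0=\prod_bK(Z_b,V)$, where the kernel $K$ satisfies $\int K(z,v)f(z)\,d\gamma(z)=U_\rho f(v)$.

*Step 3: The transcript.* Let $\Pi$ list the memory states at the end of every block in every pass. It has $pPS$ bits. Together with $\omega$, it determines the output.

For fixed $\mu$ and $\omega$, the tuples $(G_1,\dots,G_p)$ producing a given transcript form a product set $A_1\times\dots\times A_p$. Here $A_b$ contains the blocks that, in every pass, take the recorded incoming state to the recorded outgoing state. Under $\mathbb P_0$, conditioned on $(W,\omega,\Pi)$, the blocks are therefore independent with laws $\gamma(\cdot\mid A_b)$. Moreover,
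$$\mathbb E\sum_b\mathrm{KL}\big(\gamma(\cdot\mid A_b)\,\|\,\gamma\big)=\mathbb E\log\frac1{\prod_b\gamma(A_b)}=H(\Pi\mid\mu,\omega)\le pPS.\tag{2}$$

Let $f_b$ be the conditional density of $Z_b$ with respect to $\gamma$. It depends on $A_b$, $J$ and $T_b$, but not on $V$. By conditional independence, the likelihood ratio of $(W,\omega,\Pi)$ under $\mathbb Q$ relative to $\mathbb P_0$ is $\prod_bU_\rho f_b(V)$.

Let $D$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb Q)$ between the two laws of $(W,\omega,\Pi)$. Under $\mathbb P_0$, the variables $J,V,T_1,\dots,T_p$ are independent of $(\mu,\omega,\Pi)$. Averaging over $V$ first, Lemma 2.2 gives
$$D=-\mathbb E\sum_b\log U_\rho f_b(V)\le\mathbb E\sum_b\mathrm{KL}(f_b\gamma\,\|\,\gamma).$$
Now $Z_b$ is the projection of $G_b$ onto the subspace $u_b\otimes\mathbb R^J$. By symmetry, $\mathbb E\,u_bu_b^\top=\frac1{m-1}(I-\mathbf 1\mathbf 1^\top/m)$. Each coordinate lies in $J$ with probability at most $2k/d$. Lemma 2.3 thus applies with $\kappa=4k/(md)$. Using (1) and (2),
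$$D\le\frac{4k}{md}\,pPS\le1152\,\frac{k\tau^4nPS}{d\eta^2}.\tag{3}$$
Data processing gives $D\ge\mathbb P_0(E)\log(1/\mathbb Q(E))-\log2$. Hence
$$\mathbb Q(E)\ge2^{-4}e^{-4D}.\tag{4}$$

*Step 4: The adversary.* Under $\mathbb Q$ and given $W$, the rows of block $b$ outside $T_b$ have mean $\mu+\rho aV=\mu+\nu$. Their columns are independent Gaussians. Columns outside $J$ have identity covariance. Columns in $J$ have covariance $I-\tau^2\mathbf 1\mathbf 1^\top$, whose only eigenvalue other than $1$ is $1-x$, where $x=\tau^2(m-s)\le1/4$.

The adversary extends $Y$ to $pm$ samples and draws the sets $T_b$. It keeps the rows outside these sets. It resamples the rows inside them from their conditional law under $\mathbb Q$, given $W$ and the kept rows. By (1), the result $X$ is an $\eta$-corruption of $Y$.

Let $\mathbb Q'$ be the resulting joint law. The ratio $d\mathbb Q/d\mathbb Q'$ is a product of $pk$ independent likelihood ratios of $\mathcal N(0,1-x)$ to $\mathcal N(0,1)$. Therefore
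$$\mathbb E_{\mathbb Q'}\Big(\frac{d\mathbb Q}{d\mathbb Q'}\Big)^2=(1-x^2)^{-pk/2}\le e^{pkx^2}\le e^{\eta nk\tau^2}.$$
Cauchy–Schwarz gives $\mathbb Q'(E)\ge\mathbb Q(E)^2e^{-\eta nk\tau^2}$. Now apply (3) and (4). ∎

*On the direction of the divergence:* Under $\mathbb Q$, an algorithm can learn a little about $V$ and use that knowledge to learn more, as power iteration does. The divergence $D$ is an average under $\mathbb P_0$, where there is nothing to learn. This is why the cost in (3) grows only linearly with the number of blocks and passes.

Setting $t=\eta n$ and applying Lemma 2.1 to $X$ and $Y$ gives the form we use below.

**Corollary 3.2.** *Let $\mu,\nu,X^0,Y,M,E$ be as in Theorem 3.1, let $M$ be $(\varepsilon,\delta)$-DP, and suppose $\max\{t,\sqrt t/\tau\}\le n\le t/(5\tau)$. Then*
$$\Pr[(\mu,\nu,M(Y))\in E]+t\delta\ \ge\ 2^{-8}e^{-\varepsilon t-tk\tau^2-\Gamma},\qquad\text{where }\ \Gamma=10^4\,\frac{k\tau^4n^3PS}{d\,t^2}.$$

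## 4 Memory Lower Bounds in Private Statistics

Each application chooses an event that is likely when the data have mean $\mu$ and very unlikely when they have mean $\mu+\nu$.

### 4.1 Private Gaussian Mean Estimation

*Proof of Theorem 1.1.* Set
$$\zeta=\frac L{32d},\qquad\sigma_0^2=\frac{64\alpha^2}d,\qquad\tau^2=\frac{\zeta\sigma_0^2}{1-\zeta},\qquad t=\frac L{400\varepsilon}.$$
Then $2\alpha^2L/d^2\le\tau^2\le3\alpha^2L/d^2$. The assumption $n\ge d/(\alpha\varepsilon)$ implies $n\ge\max\{t,\sqrt t/\tau\}$.

Since $PS\ge d$,
$$\Big(\frac{d^4L}{PS\alpha^4\varepsilon^2}\Big)^{1/3}\le\Big(\frac d{\alpha^2}\Big)^{1/3}\Big(\frac{d\sqrt L}{\alpha\varepsilon}\Big)^{2/3}.$$
The theorem is therefore immediate if $n=\Omega(d\sqrt L/(\alpha\varepsilon))$. This covers the cases $L<600$ and $n>t/(5\tau)$, so assume that neither holds.

Take $k=d$ and $\mu\sim\mathcal N(0,\sigma_0^2I)$. For an output $\hat\mu$, define
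$$w=(1-\zeta)\nu-\zeta\mu,\qquad b=(1-\zeta)(\mu+\nu)-\hat\mu=w+(\mu-\hat\mu).$$
By the choice of $\tau$, the vector $w\sim\mathcal N(0,\zeta\sigma_0^2I)$ is independent of $\mu+\nu$. Let $E$ be the event that
$$b\ne0\quad\text{and}\quad\langle b,w\rangle\ge\tfrac14\sqrt{L/d}\;\|b\|\|w\|.$$

If $\hat\mu=M(Y)$, then $b$ is independent of $w$. Hence $E$ has probability at most $e^{-L/32}$.

Suppose instead that $\hat\mu=M(X^0)$, and consider the events
$$\|\mu\|\le16\alpha,\qquad\|\mu-\hat\mu\|\le\alpha,\qquad\langle\mu-\hat\mu,\nu\rangle\ge0,\qquad\|w\|^2\ge32\zeta\alpha^2.$$
The first and last each have probability at least $0.99$, because $d\ge600$. The vector $\nu$ is symmetric and independent of $(\mu,\hat\mu)$. So all four hold with probability at least $0.99\cdot\frac23\cdot\frac12-0.01>\frac14$. When they do,
$$\langle b,w\rangle\ge\|w\|^2-16\zeta\alpha^2\ge\tfrac12\|w\|^2,\qquad\|b\|\le\|w\|+\alpha,\qquad\|w\|\ge\alpha\sqrt{L/d}.$$
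The cosine between $b$ and $w$ is then at least $\frac{\|w\|}{2(\|w\|+\alpha)}\ge\frac14\sqrt{L/d}$, so $E$ holds.

We now apply Corollary 3.2. We have $t\delta\le Le^{-L}/400\le e^{-L/32}$. Since $\alpha^2\le\varepsilon$, we also have $\varepsilon t+td\tau^2\le L/100$. Thus
$$2e^{-L/32}\ge2^{-8}e^{-L/100-\Gamma}.$$
For $L\ge600$, this forces $\Gamma\ge L/100$. Substituting the parameters gives $\Gamma=O(\alpha^4\varepsilon^2n^3PS/d^4)$, and the theorem follows. ∎

### 4.2 Private Sparse Mean Estimation

*Proof of Theorem 1.3.* Let $\tau^2=200\alpha^2/k$ and $t=k/(2010\varepsilon)$, so that $n\ge\max\{t,\sqrt t/\tau\}$. The claimed bound is at most a constant times $(k/\alpha^2)^{1/3}(k^{3/2}/(\alpha\varepsilon))^{2/3}$. As before, we may therefore assume $k\ge112$ and $n\le t/(5\tau)$.

Draw $\mu$ and $\nu$ independently from $\pi_{k,\tau}$, and let $E$ be the event $\|\hat\mu-\mu\|\le\alpha$. Since $\mathbb E\|\mu\|^2\le1/2$, Markov's inequality shows that $E$ has probability at least $1/3$ when $\hat\mu=M(X^0)$.

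Now let $\hat\mu=M(Y)$. Write $\mu^{(j)}$ and $\nu^{(j)}$ for the restrictions to group $j$, and condition on the *unordered* pairs $\{\mu^{(j)},\nu^{(j)}\}$. These determine $\mu+\nu$. Even given $\hat\mu$, each $\mu^{(j)}$ is therefore an independent uniform member of its pair. At least one member is at distance at least $\frac12\|\mu^{(j)}-\nu^{(j)}\|$ from $\hat\mu^{(j)}$. Hence
$$\mathbb E\,e^{-6\|\hat\mu-\mu\|^2/\tau^2}\le\prod_{j\le k}\mathbb E\,\frac{1+e^{-\frac32\|\mu^{(j)}-\nu^{(j)}\|^2/\tau^2}}2\le\Big(\frac34\Big)^k.$$
The last step holds because $\|\mu^{(j)}-\nu^{(j)}\|^2/\tau^2$ stochastically dominates $\chi_1^2$, and $\mathbb E\,e^{-\frac32\chi_1^2}=\frac12$. By Markov's inequality, $E$ has probability at most $e^{0.03k}(3/4)^k\le e^{-k/4}$.

Since $\varepsilon t+tk\tau^2\le k/10$, Corollary 3.2 gives $\Gamma\ge k/4-k/10-8\log2\ge k/10$. Finally, $\Gamma=O(\alpha^4\varepsilon^2n^3PS/(dk^3))$. ∎

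### 4.3 Private Mean Testing

*Proof of Theorem 1.4.* Note that $d^3=d/\alpha^2=1/(\alpha\varepsilon)$.

(1) Draw a four-wise independent sign vector $a$, which takes $O(\log d)$ bits to store. By Paley–Zygmund, $|\langle a,\mu\rangle|\ge\|\mu\|/2$ with constant probability. Under the alternative, $\mathrm{sign}\langle a,X_i\rangle$ then has bias $\Omega(\alpha/\sqrt d)$. A counter detects this bias from $O(d/\alpha^2)$ samples, with any fixed small error probability. Repeat a constant number of times.

(2) The statistic $\max_v\sum_i\mathrm{sign}\langle v,X_i\rangle$ has sensitivity $2$. With probability $0.99$, it is $O(\sqrt{nd})$ under the null, by the VC inequality, and at least $\Omega(\alpha n)-O(\sqrt n)$ under the alternative. Add Laplace noise of scale $2/\varepsilon$ and threshold.

(3) Take the majority of $O(1)$ runs on disjoint segments of a longer stream. This preserves privacy, reduces the error probability to $10^{-6}$, and changes $n$ and $S$ by constant factors.

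Take $\mu=0$, $k=d$, $\tau^2=4\alpha^2/d$ and $t=1/\varepsilon$. Then $n\ge\max\{t,\sqrt t/\tau\}$. If $n>t/(5\tau)$, then $K=\Omega(\sqrt d)$ and the claim is trivial.

Otherwise, let $E$ be the event that the tester answers "$\mu=0$". On input $Y$, this has probability at most $10^{-6}+\Pr[\|\nu\|<\alpha]\le2\cdot10^{-6}$. Corollary 3.2 gives $3\cdot10^{-6}\ge2^{-8}e^{-5-\Gamma}$, so $\Gamma\ge2$. Here $\Gamma=O(K^3PS/d)$. ∎

## 5 Private Mean Estimation in Small Space: Techniques

This section explains the ideas behind Theorem 1.2. The proofs are in Sections 6 and 7.

**Rejecting bad noise.** Consider releasing $\sum_ix_i+\sigma g$, where $g$ is standard Gaussian. The privacy loss of sample $i$ is about $\langle g,x_i\rangle/\sigma$. Making this small with probability $1-e^{-L}$ requires $\sigma^2\approx dL$. We use a smaller $\sigma$ and abort on the rare dangerous values of $g$.

**One-sided privacy.** Aborting can make an output far less likely when a particular sample is present. Subsampling repairs this, since any given sample is usually absent. It is thus enough to ensure that *adding* a sample never makes an output much more likely.

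The rejection rule must account for interactions. Removing $x_i$ while fixing the output shifts $g$, which changes the loss of every other sample. We handle this with a fixed-point iteration, using one pass per step. It converges quickly if every set of $\tilde O(L)$ samples has squared operator norm at most $\lambda\ll\sigma^2$.

**Certifying the data.** We must check this condition with false-acceptance probability $e^{-L}$. Split the stream into $p$ blocks, and sketch each block independently into about $L/p$ dimensions. A single sketch fails with probability about $e^{-L/p}$, which is too large. However, $p$ simultaneous failures have probability about $e^{-L}$. By also sketching the dyadic subintervals of each block, we can tolerate fewer than $p$ failures without knowing where they occur.

This certifies $\lambda=\tilde O(pd)$ in space $\tilde O(nL/p^2)$. The added noise causes squared error about $\lambda d/n^2$. Taking $p=\sqrt{nL/S}$ gives the tradeoff.

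## 6 An Algorithm Matching the Lower Bound

We first handle $\varepsilon=1$. Here $L\in\{1,\dots,d\}$ is a parameter, $n$ is a power of two, and
$$\ell=\lceil C_0\log(nd)\rceil,\qquad t=2\ell L,\qquad q=1/500,$$
where $C_0$ is a large constant. We take $n\ge8\ell^2d$. Let $\mathcal O=\frac1n\mathbb Z^d\cap[-1,1]^d$.

> **Algorithm 1: Small-space private mean estimation**
>
> 1. Round each sample to precision $(nd)^{-C}$, for a large constant $C$. Replace it by $0$ if its squared norm exceeds $d\ell$.
> 2. Independently replace each sample by $0$ with probability $1-q$, using the same choices in every pass. Call the result $x=(x_1,\dots,x_n)$.
> 3. With probability $1/10$, set $z=\bot$. Otherwise run `Certify`$(x)$. Set $z=\bot$ if it rejects, and $z=$ `Release`$(x)$ if it accepts.
> 4. Let $\hat\mu$ be the point of $\mathcal O$ nearest to $z/(qn)$, or $0$ if $z=\bot$.
> 5. With probability $1/100$, output a uniform element of $\mathcal O$. Otherwise output $\hat\mu$.

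**Theorem 6.1.** *For $S\ge d$ and a suitable $n=\tilde O\big(d/\alpha^2+(d^4L/(S\alpha^4))^{1/3}\big)$, Algorithm 1 is $\alpha$-accurate and $(1,e^{-t})$-DP. It uses $O(\ell)$ passes and space $\tilde O(S)$. If $L=d$, it is $1$-DP and runs in polynomial time.*

From now on, all sequences $x$ satisfy $\|x_i\|^2\le d\ell$. Write $x^{-i}$ for $x$ with $x_i$ replaced by $0$. Call $x$ *$\lambda$-spread* if
$$\Big\|\sum_iu_ix_i\Big\|^2\le\lambda\|u\|^2\quad\text{for every $3t$-sparse }u\in\mathbb R^n.$$
If $x$ is $\lambda$-spread, then so is $x^{-i}$.

**Definition 6.2.** For $\lambda\ge d\ell$, a *$\lambda$-certifier* is a one-pass randomized test whose acceptance probability $a(x)$ has three properties.

- *Stability:* $a(x)\le e^2a(x^{-i})$ for all $x$ and $i$.
- *Soundness:* $a(x)\le2e^{-t}$ whenever $x$ is not $\lambda$-spread.
- *Completeness:* $\mathbb E\,a(x)\ge0.99$ when $x$ is produced by steps 1–2 from $\mathcal N(\mu,I)^n$ with $\|\mu\|\le1$.

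The first two lemmas provide `Certify`.

**Lemma 6.3 (Certifying from subsets).** *There is a $\lambda$-certifier with space $\tilde O(S)$ and $\lambda=\tilde O(d+d\sqrt{nL/S})$.*

**Lemma 6.4 (Certifying in polynomial time).** *If $L=d$, there is a polynomial-time $\lambda$-certifier with space $\tilde O(S)$ and $\lambda=\tilde O(n+d\sqrt{nL/S})$.*

The third gives one-sided privacy on spread inputs.

**Lemma 6.5 (Releasing the sum).** *Let $\lambda\ge d\ell$ and $\sigma^2=100\ell\lambda$. There is a polynomial-time procedure `Release`, using $O(\ell)$ passes and space $\tilde O(d)$, that draws $g\sim\mathcal N(0,I)$ and returns either $\sum_ix_i+\sigma g$ or $\bot$. On every input, it returns $\bot$ with probability at most $0.01$. If $x$ is $\lambda$-spread, then for all $i$ and all measurable $B\subseteq\mathbb R^d$,*
$$\Pr[\texttt{Release}(x)\in B]\le e^4\Pr[\texttt{Release}(x^{-i})\in B]+30e^{-t}.$$

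*Proof of Theorem 6.1.* Use Lemma 6.4 if $L=d$ and Lemma 6.3 otherwise. Give all subroutines independent randomness. The resource bounds follow from the lemmas.

*Privacy.* Let $A(x)$ be the result of step 3. We claim that for every $B\subseteq\mathbb R^d\cup\{\bot\}$,
$$\Pr[A(x)\in B]\le e^6\Pr[A(x^{-i})\in B]+30e^{-t}.\tag{5}$$
For $B\subseteq\mathbb R^d$, this follows from stability and Lemma 6.5 if $x$ is $\lambda$-spread, and from soundness otherwise. For the remaining outcome, $\Pr[A(x)=\bot]\le1\le10\Pr[A(x^{-i})=\bot]$. Adding the two bounds proves (5).

Let two datasets differ in sample $i$. Let $\pi$ be the probability that $z\in B$, given that step 2 discards sample $i$. This is the same for both datasets. On either dataset, (5) gives
$$(1-q)\pi\le\Pr[z\in B]\le(1-q)\pi+q(e^6\pi+30e^{-t}).$$
Since $1+qe^6/(1-q)<e$ and $30q<1$, the value $z$ is $(1,e^{-t})$-DP. Steps 4 and 5 are post-processing.

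Step 5 gives each output an additional mass $f=1/(100|\mathcal O|)$, where $|\mathcal O|\le(3n)^d$. If $L=d$, then $e^{-t}\le f$. Suppose an output has probabilities $\pi_1$ and $\pi_2$ on neighboring inputs before step 5. Then
$$0.99\pi_1+f\le0.99e\pi_2+2f\le e(0.99\pi_2+f).$$
This is pure $1$-DP.

*Accuracy.* With probability at least $0.99$, step 1 replaces no sample by $0$. Without clipping and rounding,
$$\mathbb E\Big\|\frac{\sum_ix_i+\sigma g}{qn}-\mu\Big\|^2\le\frac{d+1}{qn}+\frac{\sigma^2d}{q^2n^2}=\tilde O\Big(\frac dn+\frac{d^2\sqrt{L/S}}{n^{3/2}}\Big).$$
For the stated $n$, this is at most $\alpha^2/400$. The norm is then at most $\alpha/2$ with probability $0.99$. Projecting onto the cube does not increase the error, and rounding adds $O(\sqrt d/n)\le\alpha/2$. The aborts and step 5 have total probability at most $0.13$. The algorithm thus succeeds with probability at least $0.85$. ∎

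*Proof of Theorem 1.2.* Round $L$ up to an integer. Split the stream into consecutive groups of $h=\lceil3/\varepsilon\rceil$ samples, choose one uniformly from each group, and run Algorithm 1 on the chosen samples. Accuracy is unchanged.

Suppose Algorithm 1 is $(1,\delta')$-DP. Let an event have probabilities $\pi$ and $\pi'$ on two neighboring streams. Conditioned on choosing the differing sample, its probability on the first stream is at most $e\pi'+\delta'$. To see this, compare that choice with each choice from the same group of the second stream, and average. Hence $\pi\le(1+e/h)\pi'+\delta'/h$.

Finally, $1+e/h\le e^\varepsilon$. If $L=d$, then $\delta'=0$. Otherwise $\delta'/h\le\varepsilon e^{-L}\le\delta$. ∎

**Remark 6.6 (Removing the tape).** Newman's argument [New91] shows that the tradeoff does not depend on free randomness. After clipping and rounding, there are $2^{\mathrm{poly}(n,d,1/\varepsilon)}$ possible inputs. By Hoeffding's inequality and a union bound, some fixed list of $2^{\tilde O(d)}$ tapes reproduces every output probability on every input to within $\varepsilon e^{-t}/(10|\mathcal O|)$. The algorithm can store a random index into this list. Since every output has probability at least $f$, this changes $\varepsilon$ and $\delta$ only by constant factors, and it preserves pure DP when $L=d$. The resulting algorithm is non-uniform, and we claim no time bound for it.

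## 7 Omitted Proofs from Section 6

Both certifiers split $[n]$ into $p$ blocks of length $m=n/p$, where $p$ is a power of two. Let $\mathcal D$ be the family of dyadic intervals with lengths between $2$ and $m$, so $|\mathcal D|<n$. Each $J\in\mathcal D$ has an independent $r\times d$ standard Gaussian matrix $G_J$ on the tape.

Each sketch $G_Jx_i$ is rounded separately to precision $(nd)^{-C}$ before use. Replacing $x_i$ by $0$ therefore changes only its own sketches. Both tests reject oversized sketches, so all stored numbers have $O(\ell)$ bits. Rounding changes the matrices below by less than $1$ in operator norm.

Both soundness proofs use the following observation.

**Fact 7.1.** *If $N$ intervals of $\mathcal D$ are marked, then $[n]$ has a partition into at most $p+N$ pieces, each a singleton or an unmarked interval of $\mathcal D$.*

*Proof.* Start with the $p$ blocks and repeatedly halve any marked piece. Each marked interval is halved at most once, and each halving adds one piece. ∎

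### 7.1 Certifying from Subsets

*Proof of Lemma 6.3.* Let $p$ be the least power of two that is at least $\max\{1,\sqrt{nL/S}\}$. If $p>L$, always accept: every input is $3td\ell$-spread, and $3td\ell=\tilde O(pd)$. Otherwise, for a large constant $C_1$, put
$$s=\lceil3t/p\rceil,\qquad r=s\ell,\qquad\Lambda=C_1\ell(d+s),\qquad\lambda=3p(\ell+2)\Lambda=\tilde O(pd).$$
The test accepts if, for every $J\in\mathcal D$ and every $s$-sparse $u$ supported on $J$,
$$\Big\|\sum_iu_iG_Jx_i\Big\|^2\le r\Lambda\|u\|^2.$$
It stores the sketches for $J$ until $J$ ends, checks the condition, and discards them. One interval of each length is open at a time. It therefore stores at most $2mr=\tilde O(nL/p^2)=\tilde O(S)$ numbers.

*Stability.* Replacing a row by $0$ cannot increase the operator norm of a submatrix. Hence $a(x)\le a(x^{-i})$.

*Completeness.* A union bound over at most $n^s$ sets shows that, with probability $0.999$, every set of $s$ preprocessed samples has squared operator norm $O(d+s\ell)$. Condition on the samples. On any fixed subspace of dimension at most $s$, the matrix $G_J$ has norm at most $3\sqrt r$, except with probability $e^{-r/2}$. A union bound over at most $n^{s+1}$ pairs of an interval and a set finishes the argument.

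*Soundness.* Suppose $x$ is not $\lambda$-spread, and fix a $3t$-sparse witness $u$. Put $v_J=\sum_{i\in J}u_ix_i$. Call $J\in\mathcal D$ *heavy* if it contains more than $s$ nonzero entries of $u$. There are at most $p$ heavy intervals of each length, and so at most $p\ell$ in total.

Call $J$ *blind* if $\|G_Jv_J\|^2<\frac r2\|v_J\|^2$. These events are independent, and each has probability at most $e^{-r/16}$. The probability that at least $p$ intervals are blind is at most
$$(ne^{-r/16})^p\le e^{-rp/32}\le e^{-t}.$$

Suppose fewer than $p$ are blind and the test accepts. Mark the heavy and blind intervals. Fact 7.1 gives a partition into at most $p(\ell+2)$ pieces. Each piece $J$ satisfies $\|v_J\|^2\le3\Lambda\|u_J\|^2$: for singletons this follows from clipping, and for other pieces from the test. By Cauchy–Schwarz, $\|\sum_iu_ix_i\|^2\le\lambda\|u\|^2$. This contradicts the choice of $u$. ∎

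### 7.2 Certifying in Polynomial Time

The previous test enumerates subsets. We now check sketched second moments instead. An upper bound on second moments survives the removal of a sample, so we can enforce it exactly. A lower bound does not, so we enforce it softly, through the trace.

*Proof of Lemma 6.4.* We may assume $S\le d^2$. Let $r=\ell\lceil\sqrt S\rceil$, and let $p$ be the least power of two with $pr\ge\ell^2t$. Then $p=\tilde\Theta(d/\sqrt S)$ and $p\le n/2$. For a large constant $C_1$, define
$$\Delta=C_1\big(\sqrt{mr}+r+mr/d\big),\qquad C_J=\sum_{i\in J}x_ix_i^\top,\qquad N_J=G_J\big((q|J|+\Delta)I-C_J\big)G_J^\top.$$
The test rejects unless $N_J\succeq-I$ and $\|G_Jx_i\|^2\le3rd\ell$ for all $J\in\mathcal D$ and all $i\in J$. If these conditions hold, it accepts with probability
$$\exp\left(-\frac1{\ell^2}\sum_{J\in\mathcal D}\Big(\frac{\mathrm{Tr}\,N_J}{rd}-4\Delta\Big)_+\right).\tag{6}$$
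This takes polynomial time and stores one $r\times r$ matrix per open interval.

*Stability.* Replacing $x_i$ by $0$ adds a positive semidefinite matrix to each $N_J$ with $i\in J$, so the exact conditions are preserved. When they hold, at most $\log_2n$ terms in (6) increase, each by at most $3\ell$. The exponent thus changes by at most $1$, leaving room for rounding in its evaluation.

*Completeness.* Fix $J$, and let $Q$ be the projection onto the row space of $G_J$. Except with probability $e^{-\Omega(\ell)}$, all of the following hold:

- No sample is clipped, and the number retained in $J$ is $q|J|\pm O(\sqrt{m\ell})$.
- $\|Q\mu\|^2\le\min\{1,4r/d\}$ and $\|G_J\|_F^2\le2rd$.
- $\|G_Jx_i\|^2\le2rd\ell$ for all $i\in J$.

Write each retained sample as $\mu+\xi_i$ and expand $C_J$. The Gaussian estimates of Section 2, applied in dimension at most $r$, show that except with probability $e^{-\Omega(\ell)}$,
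$$\big\|Q(C_J-q|J|I)Q\big\|\le O(\sqrt{mr}+r)+2\Big\|Q\sum_i\xi_i\Big\|+m\|Q\mu\|^2\le\Delta/2.$$
Hence $N_J\succeq0$ and $\mathrm{Tr}\,N_J\le3\Delta rd$. A union bound over $J$ proves completeness.

*Soundness.* Fix $x$ and $J$. Let $v$ be a top unit eigenvector of $C_J$, and set
$$\beta=\|C_J\|-q|J|-\Delta,\qquad g=G_Jv,\qquad R=N_J+2I+\beta gg^\top.$$
The matrix $R$ depends only on the restriction of $G_J$ to $v^\perp$, so it is independent of $g$. Let $\mathcal E$ be the span of the eigenvectors of its $\lceil r/2\rceil$ smallest eigenvalues.

Call $J$ *blind* if $\|\mathrm{Proj}_{\mathcal E}\,g\|^2<r/4$ or $\|g\|^2>2r$. These events are independent over $J$, and each has probability at most $2e^{-r/32}$. At least $p$ of them occur with probability at most $(2ne^{-r/32})^p\le e^{-t}$.

Call $J$ *slack* if the computed trace of $N_J$ exceeds $5\Delta rd$. If at least $p$ intervals are slack, then (6) is at most $e^{-p\Delta/\ell^2}\le e^{-t}$.

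It remains to show that $x$ is $\lambda$-spread whenever the exact conditions hold and fewer than $2p$ intervals are blind or slack. Let $J$ be neither, and suppose $\beta>0$. Allowing for rounding, we have
$$R\succeq\beta gg^\top\succeq0,\qquad\mathrm{Tr}\,R\le6\Delta rd+2\beta r.$$
The eigenvalues of $R$ on $\mathcal E$ are therefore at most $12\Delta d+4\beta$. Evaluating $R\succeq\beta gg^\top$ on the unit vector along $\mathrm{Proj}_{\mathcal E}\,g$ gives
$$\beta r/4\le12\Delta d+4\beta.$$
Since $r\ge32$, we get $\beta\le96\Delta d/r$. So, whatever the sign of $\beta$, we have $\|C_J\|\le|J|+\Delta+96\Delta d/r$.

Now sum over the partition from Fact 7.1. Using $r=\tilde O(d)$ and $pm=n$,
$$\Big\|\sum_ix_ix_i^\top\Big\|\le n+3p\big(d\ell+\Delta+96\Delta d/r\big)=\tilde O\big(n+pd+d\sqrt{np/r}\big)=\tilde O\big(n+d\sqrt{nd/S}\big).$$
Take $\lambda$ to be this bound. ∎

### 7.3 Releasing the Sum

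*Proof of Lemma 6.5.* Put $y_i=x_i/\sigma$ and $\kappa=1/(100\ell)$. For $w\in[0,1]^n$, define
$$F(w)=\frac12\Big\|g+\sum_iw_iy_i\Big\|^2-\frac12\|g\|^2-\|w\|_1-\frac12\|w\|^2.$$
Let $H_x(g)$ be the maximum of $F$ over $t$-sparse $w\in[0,1]^n$. Since $F(0)=0$, we have $H_x(g)\ge0$. For $u\in\mathbb R^d$, define
$$w(u)_i=\mathrm{clip}_{[0,1]}\big(\langle g+u,y_i\rangle-1\big),\qquad\Psi(u)=\sum_iw(u)_i\,y_i.$$
One pass computes $\Psi(u)$ and $F(w(u))$ while storing $O(d)$ numbers, each with $O(\ell)$ bits of precision.

`Release` starts at $u=0$ and applies $\Psi$ a total of $O(\ell)$ times. It then returns $\sum_ix_i+\sigma g$ with probability $\min\{1,e^{-F(w(u))}\}$, and $\bot$ otherwise. The sum $\sum_ix_i$ is computed exactly, because the samples lie on a grid.

*Rejection is rare.* Since $\|y_i\|^2\le\kappa$, all the values $\langle g,y_i\rangle$ are at most $1$, except with probability $ne^{-1/(2\kappa)}\le0.01$. In that case the iteration stays at $0$ and the procedure accepts.

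For the rest of the proof, let $x$ be $\lambda$-spread. Any $3t$ of the $y_i$ then form a matrix of squared operator norm at most $\kappa$.

*Typical noise.* Call $g$ *typical* for $x$ if $\|g\|\le\sqrt d+\sqrt{2t}$ and fewer than $t/2$ indices have $\langle g,y_i\rangle>1/2$. The first condition fails with probability at most $e^{-t}$.

If the second fails, some set $T$ of size $t/2$ has $\langle g,\sum_{i\in T}y_i\rangle>t/4$. For fixed $T$, this Gaussian has variance at most $\kappa t/2$. A union bound gives failure probability at most $n^{t/2}e^{-t/(16\kappa)}\le e^{-t}$. So $g$ is typical except with probability $2e^{-t}$.

*The iteration converges.* Let $g$ be typical and $\|u\|\le\sqrt t$. Any $t/2$ indices satisfy $\sum\langle u,y_i\rangle^2\le\kappa t<t/8$. Thus fewer than $t/2$ indices have $\langle u,y_i\rangle>1/2$. It follows that $w(u)$ is $t$-sparse, and so $\|\Psi(u)\|\le\sqrt{\kappa t}$.

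For two such vectors $u$ and $u'$, the vectors $w(u)$ and $w(u')$ differ in at most $2t$ coordinates. Clipping is $1$-Lipschitz, so
$$\|w(u)-w(u')\|\le\sqrt\kappa\,\|u-u'\|,\qquad\|\Psi(u)-\Psi(u')\|\le\kappa\|u-u'\|.$$
Hence $\Psi$ is a contraction mapping the ball of radius $\sqrt t$ well inside itself. It has a fixed point $u^*$. After $O(\ell)$ iterations, including rounding errors, we are within any prescribed inverse-polynomial distance of $u^*$.

*The fixed point is optimal.* Let $w^*=w(u^*)$. Since $\partial_iF(w^*)=\langle g+u^*,y_i\rangle-1-w_i^*$, the point $w^*$ is the projection of $w^*+\nabla F(w^*)$ onto the cube. Therefore $\langle\nabla F(w^*),w-w^*\rangle\le0$ for every $w\in[0,1]^n$.

If $w$ is also $2t$-sparse, then $w-w^*$ is $3t$-sparse. Expanding the quadratic $F$ gives $F(w)\le F(w^*)-\frac{1-\kappa}2\|w-w^*\|^2$. Consequently, for typical $g$,
$$F(w)\le F(w^*)=H_x(g)\quad\text{for every $2t$-sparse }w\in[0,1]^n.\tag{7}$$
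For typical $g$, the function $F$ is $\mathrm{poly}(n,d)$-Lipschitz on the cube. The actual acceptance probability is therefore within a factor $e$ of $e^{-H_x(g)}$.

*One-sided privacy.* Rescale outputs by $1/\sigma$. Define the ideal sub-probability density
$$\varphi_x(z)=(2\pi)^{-d/2}\exp\big(-\tfrac12\|g\|^2-H_x(g)\big),\qquad g=z-\sum_jy_j.$$
Fix $z$ for which $g$ is typical. On input $x^{-i}$, the same output corresponds to the noise $g'=g+y_i$. Let $w'$ attain $H_{x^{-i}}(g')$. It has $w'_i=0$, since that coordinate only incurs a penalty.

The vector $w=w'+e_i$ is $2t$-sparse and satisfies $g+\sum_jw_jy_j=g'+\sum_{j\ne i}w_j'y_j$. Its penalty exceeds that of $w'$ by $3/2$. By (7),
$$\tfrac12\|g\|^2+H_x(g)\ \ge\ \tfrac12\|g'\|^2+H_{x^{-i}}(g')-\tfrac32.$$
That is, $\varphi_x(z)\le e^{3/2}\varphi_{x^{-i}}(z)$.

The input $x^{-i}$ is also $\lambda$-spread. For each of the two inputs, atypical noise carries mass at most $2e^{-t}$ under both the actual and the ideal output measure. Hence
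$$\Pr[\texttt{Release}(x)\in B]\le e^{5/2}\int_B\varphi_{x^{-i}}+2e^{-t}\le e^{7/2}\Pr[\texttt{Release}(x^{-i})\in B]+(2e^{5/2}+2)e^{-t}.$$
Since $2e^{5/2}+2<30$, the lemma follows. ∎
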